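# Surrogate error as channel capacity: the optimal number of high-fidelity evaluations in multi-fidelity importance sampling and Bayesian inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-fidelity methods compensate an inaccurate surrogate model by evaluating the high-fidelity model more often. This work asks how many evaluations that compensation requires when any algorithm may be used. We consider Bayesian inverse problems with Gaussian noise and a surrogate with a known error bound, and we average the mean-squared error over the data. The answer is governed by the capacity $I$ of the Gaussian channel whose input is the surrogate error. For every non-atomic prior and every surrogate, the minimax number of high-fidelity evaluations at a fixed tolerance is $\exp(I+O(1+\sqrt I))$. Importance sampling attains this number when the biasing density is the surrogate posterior with a noise covariance enlarged by water-filling. The matching lower bound holds for all adaptive algorithms and is obtained from dirty-paper coding. For $n$ observations, noise level $\sigma$, surrogate error $\delta$ and tolerance $\epsilon$, the optimal number has order $1+\epsilon^{-1}((1+\delta^2/(n\sigma^2))^{n/2}-1)$, with constants that depend only on $n$. This determines the cost-optimal fidelity, at which the surrogate error can far exceed the noise level.

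**Keywords:** multi-fidelity, importance sampling, Bayesian inverse problem, information-based complexity, channel capacity

## 1 Introduction

A surrogate model that is used together with a high-fidelity model does not have to be accurate, because high-fidelity evaluations can correct it. Alsup and Peherstorfer [1] turned this observation into a rule for choosing the fidelity in multi-fidelity importance sampling (MFIS) [2]. Their biasing density is a Laplace approximation of the surrogate posterior. Their rule rests on a bound of the form $K_0\mathrm e^{K_1\delta}$ for its $\chi^2$ divergence, stated for sufficiently small surrogate error $\delta$ and with constants that depend on the target. They also remark that a surrogate must become useless once its accuracy is too low. An upper bound for one method cannot locate that point. We therefore ask: *given a surrogate with error at most $\delta$, how many high-fidelity evaluations does the best possible algorithm need, and can importance sampling match it?* Theorem 1 answers both parts, and the answer does not depend on the prior, the parameter dimension or the form of the surrogate.

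Three lines of earlier work are relevant. First, the sample size of importance sampling with a *given* biasing density is controlled by the $\chi^2$ divergence [3] and the Kullback–Leibler divergence [4]. These results do not constrain other algorithms. Second, Mathé and Novak [5] prove a lower bound for all adaptive algorithms, and a matching bound for importance sampling, over all densities with a bounded ratio of supremum to infimum. Theirs is the closest result to ours. It does not apply here: the ratio of the high-fidelity to the surrogate posterior is generally unbounded, and our hard instances must be forward models that also generate the data. Third, absorbing model error into the noise covariance is the approximation error approach [6, 7], which has also been used within delayed-acceptance sampling [8]. Schneider and Helin [9] recently optimized the modified covariance for the data-averaged Kullback–Leibler error of the posterior. These works calibrate the covariance from the high-fidelity model and do not bound the number of its evaluations from below. To our knowledge, that number has not been determined before.

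Our argument has two ingredients. The first is that averaging over the data removes the unknown normalizing constants from the error of MFIS. What remains is the tail probability of a Gaussian log-likelihood ratio, as in converse bounds for channel coding [10]. The second is a reduction: if the data can distinguish $L$ admissible models, then every algorithm needs about $L/\epsilon$ evaluations. The reduction uses Bakhvalov's averaging technique, as in [5]. To construct many distinguishable models around an arbitrary surrogate, we treat the surrogate output as interference known to a transmitter. Such interference costs no capacity, by Costa's theorem [11] and its extension to arbitrary interference [12]. We derive the non-asymptotic form that we need from the Poisson matching lemma [13]. Channel codes have also been used for sampling lower bounds in a different oracle model [14].

Section 2 formulates the problem. Section 3 proves the main result and derives the optimal fidelity. Section 4 treats error sets other than Euclidean balls, and Section 5 gives two examples in closed form.

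## 2 Importance sampling and problem formulation

Section 2.1 fixes the setting. Sections 2.2 and 2.3 introduce a family of MFIS estimators and bound their error. Section 2.4 defines the complexity that we study.

### 2.1 Notation and problem setting

Let $\pi$ be a non-atomic prior on $\Theta=\mathbb R^d$, and let $F:\Theta\to\mathbb R^n$ be the high-fidelity model. The data are
$$y=F(\theta^\dagger)+\eta,\qquad \theta^\dagger\sim\pi,\quad \eta\sim N(0,\Gamma)\ \text{ independent}.$$
After a rotation, $\Gamma$ is diagonal with entries $0<\kappa_1\le\dots\le\kappa_n$. Write $\phi_\Sigma$ for the density of $N(0,\Sigma)$. The density of the data (the evidence) and the posterior are
$$Z(y)=\int\phi_\Gamma(y-F(\theta))\,\pi(\mathrm d\theta),\qquad p(\mathrm d\theta)=\frac{\phi_\Gamma(y-F(\theta))}{Z(y)}\,\pi(\mathrm d\theta).$$
We want to estimate $\mathbb E_p[f]$ for a measurable test function with $|f|\le1$.

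A measurable surrogate $F_h$ and an error bound $\delta=\delta(h)>0$ are given. We call a measurable model $F$ *admissible* if
$$\|F(\theta)-F_h(\theta)\|\le\delta\quad\text{for all }\theta. \tag{1}$$
This is the uniform case of Assumption 6 in [1]. Proposition 1(ii) also covers bounds that grow with $\theta$.

### 2.2 Importance sampling with a modified noise density

For a positive probability density $r$ on $\mathbb R^n$, define the biasing distribution and the weights by
$$q(\mathrm d\theta)=\frac{r(y-F_h(\theta))}{Z_r(y)}\,\pi(\mathrm d\theta),\qquad w(\theta)=\frac{\phi_\Gamma(y-F(\theta))}{r(y-F_h(\theta))},$$
where $Z_r(y)$ normalizes $q$. The choice $r=\phi_\Gamma$ gives the surrogate posterior $p_h$. With independent samples $\theta^{(1)},\dots,\theta^{(m)}$ from $q$, the MFIS estimator is
$$\hat f_m=\frac{\sum_i w(\theta^{(i)})f(\theta^{(i)})}{\sum_i w(\theta^{(i)})}. \tag{2}$$
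Unless we condition on $y$ explicitly, the mean-squared error (MSE) is averaged over $y\sim Z$ as well as over the randomness of the estimator.

### 2.3 Error of the estimator

The first bound below comes from truncating the weights, as in [4]. The second contains no normalizing constants.

**Lemma 1.** *Let $g=\mathrm dp/\mathrm dq$. Given $y$, the MSE of (2) is at most $8\,\mathbb E_p[\min\{1,g/m\}]\le 8(\chi^2(p\,\|\,q)+1)/m$. After averaging over $y$, for every $T>0$,*
$$\mathrm{MSE}\le 8\,\mathbb P\big(w(\theta^\dagger)>T\big)+\frac{8T}{m}. \tag{3}$$

*Proof.* Fix $y$. Set $u=p(g>m)$ and $v=\mathbb E_p[g\mathbf 1\{g\le m\}]/m$, so that $u+v=\mathbb E_p[\min\{1,g/m\}]$. For $|\psi|\le1$, the sample mean $S_\psi$ of $\psi g\mathbf 1\{g\le m\}$ estimates $\mathbb E_p[\psi]$ with bias at most $u$ and variance at most $v$. The probability that some sample has $g>m$ is at most $m\,q(g>m)\le u$. If none does, then
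$$\hat f_m-\mathbb E_p[f]=(S_f-\mathbb E_p[f])+\hat f_m(1-S_1).$$
Since $|\hat f_m|\le1$, the conditional MSE is at most $4u+4(u^2+v)\le8(u+v)$.

Next, $g=wZ_r/Z$ gives $\min\{1,g/m\}\le\mathbf 1\{w>T\}+TZ_r/(mZ)$. Integrate against $p(\mathrm d\theta)Z(y)\,\mathrm dy$, which is the law of $(\theta^\dagger,y)$, and use $\int Z_r\,\mathrm dy=1$. ∎

### 2.4 Problem formulation

An *algorithm with budget $m$* knows $\pi,F_h,\Gamma,\delta,f$ and $y$, and may compute with them without restriction. It evaluates $F$ at no more than $m$ points, chosen adaptively and possibly at random, and returns an estimate of $\mathbb E_p[f]$. This includes Markov chain and sequential Monte Carlo methods, control variates, and methods that learn a correction to the surrogate. Define
$$\mathcal E(m)=\sup_{|f|\le1}\ \inf_{\text{algorithms}}\ \sup_{F\text{ admissible}}\mathrm{MSE},\qquad m^*(\epsilon)=\min\{m\ge1:\mathcal E(m)\le\epsilon\}.$$
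Returning zero shows that $\mathcal E(m)\le1$. Our task is to determine $m^*(\epsilon)$.

## 3 The optimal number of high-fidelity evaluations

Section 3.1 states the main theorem. Section 3.2 constructs the biasing densities, and Section 3.3 proves the lower bounds. Section 3.4 derives the optimal fidelity, and Section 3.5 summarizes the method.

### 3.1 Capacity of the surrogate error

Let the water level $\lambda$ solve $\sum_i(\lambda-\kappa_i)_+=\delta^2$, and set
$$\Gamma_\lambda=\operatorname{diag}(\max\{\kappa_i,\lambda\}),\qquad a_i=\Big(1-\frac{\kappa_i}{\lambda}\Big)_+,\qquad s=\sum_ia_i=\frac{\delta^2}{\lambda},\qquad I=\frac12\log\frac{\det\Gamma_\lambda}{\det\Gamma}.$$
The number $I$ is the capacity of the channel $x\mapsto x+\eta$ with power $\delta^2$. It is the maximum of $\frac12\log\det(\mathrm{Id}+\Gamma^{-1}S)$ over $S\succeq0$ with $\operatorname{tr}S\le\delta^2$ [15, Ch. 9]. The number $s$ is an effective dimension of the error.

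Put $\rho=\delta/\sqrt{\kappa_1}$. From $a_i\le-\log(1-a_i)$, $\log z\le z-1$ and $\lambda/\kappa_1\le\mathrm e^{2I}$, we obtain
$$s\le\min\{n,2I\},\qquad 2I\le\rho^2\le2I\mathrm e^{2I}. \tag{4}$$
For white noise $\Gamma=\sigma^2\mathrm{Id}$, we have $\rho=\delta/\sigma$ and $I=\frac n2\log(1+\rho^2/n)$.

**Theorem 1.** *There are universal constants $c,c_0,c_1>0$ such that the following hold for every non-atomic prior, every surrogate, every $\Gamma$ and every $\delta>0$.*

*(a) For $0<\epsilon\le1/100$,*
$$\frac{\mathrm e^I-1}{12000\,\epsilon}\,\mathrm e^{-6\sqrt s}\ \le\ m^*(\epsilon)\ \le\ 1+c\,\frac{\mathrm e^I-1}{\epsilon}\,\exp\Big(\min\Big\{\sqrt{3s\log(16/\epsilon)},\ \frac n2\Big\}\Big).$$

*(b) If $t\ge3$ and $1\le m\le\mathrm e^{I-2t\sqrt s}/(4t^4)$, then $\mathcal E(m)\ge1-7/t^2$.*

*(c) If $c_0\le\log(1/\epsilon)\le s$, then $m^*(\epsilon)\ge\epsilon^{-1}\exp\big(I+c_1\sqrt{s\log(1/\epsilon)}\big)$.*

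At a fixed tolerance, part (a) gives $\log m^*=I+O(1+\sqrt I)$, uniformly in $d$ and $n$. At fixed $n$, it gives
$$m^*(\epsilon)\asymp1+\frac{\mathrm e^I-1}{\epsilon}, \tag{5}$$
with constants that depend only on $n$. Part (b) locates the point at which a surrogate becomes useless: once $I$ exceeds $\log m$ by a large multiple of $1+\sqrt s$, no algorithm can guarantee much more than returning zero does. Part (c) shows that the correction $\sqrt{s\log(1/\epsilon)}$ in the upper bound has the right order. We have not optimized the constants.

The proof is given at the end of Section 3.3.

### 3.2 Biasing densities and upper bounds

**Proposition 1.** *(i) For $r=\phi_{\Gamma_\lambda}$, every admissible $F$ and $0<\epsilon\le1$, the estimator (2) has MSE at most $\epsilon$ if*
$$m\ge\frac{16}{\epsilon}\exp\Big(I+\sqrt{3s\log(16/\epsilon)}\Big). \tag{6}$$

*(ii) Suppose only that $\|F(\theta)-F_h(\theta)\|\le\delta(\theta)$ for a positive measurable function $\delta(\cdot)$. Let $S(\theta)=\delta(\theta)^2\,\mathrm{Id}/n$ and*
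$$q(\mathrm d\theta)\propto\exp\Big(-\tfrac12\|y-F_h(\theta)\|^2_{(\Gamma+S(\theta))^{-1}}\Big)\pi(\mathrm d\theta),$$
*where $\|z\|_A^2=z^TAz$. Then*
$$\mathbb E_y\big[\chi^2(p\,\|\,q)+1\big]\le\mathrm e^{n/2}\int\det\big(\mathrm{Id}+\Gamma^{-1}S(\theta)\big)^{1/2}\pi(\mathrm d\theta).$$
*For constant $\delta$, the right-hand side is at most $\mathrm e^{I+n/2}$.*

*(iii) If $I\le1$, then MFIS with $q=p_h$ and a control variate has MSE at most $c'I/m$ for every admissible $F$, where $c'$ is universal.*

*Proof.* *Part 1: Water-filling.* Condition on $\theta^\dagger$. Write $x=F(\theta^\dagger)-F_h(\theta^\dagger)$, $z_i=x_i/\sqrt{\max\{\kappa_i,\lambda\}}$ and $\omega_i=\eta_i/\sqrt{\kappa_i}$. Then $\sum_i z_i^2\le\delta^2/\lambda=s$, and
$$\log w(\theta^\dagger)-I=\sum_i\Big(\tfrac12z_i^2-\tfrac12a_i\omega_i^2+z_i\sqrt{1-a_i}\,\omega_i\Big).$$
For $t\ge0$, the logarithmic moment generating function of this sum is
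$$\sum_i\Big(\frac{tz_i^2}{2}-\frac12\log(1+ta_i)+\frac{t^2z_i^2(1-a_i)}{2(1+ta_i)}\Big)\le\frac34t^2s,$$
where we used $\log(1+u)\ge u-u^2/2$ for $u\ge0$. Chernoff's bound gives $\mathbb P(\log w(\theta^\dagger)>I+u)\le\mathrm e^{-u^2/(3s)}$. Now apply (3) with $\log T=I+\sqrt{3s\log(16/\epsilon)}$.

*Part 2: An envelope of the likelihood.* The Cauchy–Schwarz inequality in each coordinate gives $\|z+x\|^2_{(\Gamma+S)^{-1}}\le\|z\|^2_{\Gamma^{-1}}+\|x\|^2_{S^{-1}}$. Take $z=y-F(\theta)$ and $x=F(\theta)-F_h(\theta)$, so that the last term is at most $n$. This yields
$$\phi_\Gamma(y-F(\theta))\le W(\theta)\,\phi_{\Gamma+S(\theta)}(y-F_h(\theta)),\qquad W=\mathrm e^{n/2}\det(\mathrm{Id}+\Gamma^{-1}S)^{1/2}.$$
The right-hand side is proportional to $\mathrm dq/\mathrm d\pi$. If $\tilde Z(y)$ is its integral against $\pi$, then $\chi^2(p\,\|\,q)+1=\mathbb E_p[\mathrm dp/\mathrm dq]\le\tilde Z/Z$. Averaging over $y\sim Z$ gives $\int\tilde Z\,\mathrm dy=\mathbb E_\pi[W]$. For constant $\delta$, use $\operatorname{tr}S=\delta^2$ and the variational formula for $I$.

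*Part 3: Accurate surrogates.* Let $r=\phi_\Gamma$, $\mu=\mathbb E_p[f]$ and $\mu_h=\mathbb E_{p_h}[f]$. Write $w_i,f_i$ for the values at the samples. Return
$$\mu_h+\frac{\sum_i(w_i-1)(f_i-\mu_h)}{\sum_iw_i},$$
clipped to $[-1,1]$. Before clipping, the error is $\sum_iX_i/\sum_iw_i$, where $X_i=(w_i-1)(f_i-\mu)-(\mu-\mu_h)$.

Given $y$, put $v=\mathbb E_q[(w-1)^2]$ and $\bar w=\mathbb E_q[w]=Z/Z_r$. The $X_i$ have mean zero and variance at most $4v$. By Chebyshev's inequality, $\sum_iw_i<m\bar w/2$ has probability at most $4v/(m\bar w^2)$. Hence the conditional MSE is at most $32v/(m\bar w^2)$.

Let $\mathbb E_h$ denote expectation over $(\theta,y)$ generated with $F_h$ in place of $F$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathrm{MSE}\le\frac{32}{m}\int\frac{v}{\bar w}\,Z_r\,\mathrm dy\le\frac{32}{m}\Big(\mathbb E_h[(w-1)^4]\ \mathbb E_h[w^{-2}]\Big)^{1/2}.$$
Under this law and given $\theta$, we have $\log w\sim N(-u/2,u)$ with $u=\|F(\theta)-F_h(\theta)\|_{\Gamma^{-1}}^2\le\rho^2\le2\mathrm e^2I$. The two conditional moments are $\mathrm e^{6u}-4\mathrm e^{3u}+6\mathrm e^u-3=O(u^2)$ and $\mathrm e^{3u}=O(1)$. ∎

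### 3.3 Lower bounds for all algorithms

Consider admissible models $F_1,\dots,F_L$ with evidences $Z_1,\dots,Z_L$, and define
$$\bar Z=\frac1L\sum_\ell Z_\ell,\qquad P_\ell=\frac{Z_\ell}{L\bar Z},\qquad D=\int\sum_\ell P_\ell^2\,\bar Z\,\mathrm dy-\frac1L.$$
The number $D\ge0$ measures how well the data distinguish the models. Suppose that some decoder recovers a uniformly distributed index $\ell$ from $y\sim Z_\ell$ with probability $P_{\rm dec}$. Then $P_{\rm dec}\le\int\max_\ell P_\ell\,\bar Z\,\mathrm dy$, and so
$$D\ge P_{\rm dec}^2-1/L. \tag{7}$$

**Lemma 2.** *If $L$ is even, then for every integer $k\ge1$,*
$$\mathcal E(m)\ge\frac Dk\Big(1-\frac{2m}{kL}\Big). \tag{8}$$
*In particular, $\mathcal E(m)\ge\frac D{10}\min\{1,L/m\}$. If $D>10\epsilon$, then $m^*(\epsilon)\ge DL/(10\epsilon)$.*

*Proof.* The last two claims follow from (8) with $k=\lceil4m/L\rceil$. To prove (8), we may assume that $m<kL/2$ and that estimates lie in $[-1,1]$.

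*Part 1: Pairing the models.* Under a uniformly random pairing of the indices, the mean of $\sum_{\text{pairs}}(P_\ell-P_{\ell'})^2$ is $\frac L{L-1}(\sum_\ell P_\ell^2-1/L)$. We can therefore relabel the indices as $(j,\pm)$, with $j=1,\dots,L/2$, so that $\Delta_j=P_{j,+}-P_{j,-}$ satisfies
$$\int\sum_j\Delta_j^2\,\bar Z\,\mathrm dy\ge D. \tag{9}$$

*Part 2: Hiding the models.* Fix $\tau>0$. Partition $\Theta$ into countably many Borel sets such that, on each set and for each $\ell$, the laws $N(F_\ell(\theta),\Gamma)$ differ by at most $\tau$ in total variation. Since $\pi$ is non-atomic, each set splits into $kL$ pieces of equal mass. Collecting one piece from every set gives cells $A_{i,\pm}$, $i=1,\dots,kL/2$, each of mass $1/(kL)$. Given that $\theta^\dagger$ lies in any one cell, the law of $F_\ell(\theta^\dagger)+\eta$ is within $\tau$ of $Z_\ell$.

Set $f=\pm1$ on $A_{i,\pm}$, and call $A_{i,+}\cup A_{i,-}$ block $i$. Give the blocks random labels $(j_i,z_i)$. The $j_i$ are a uniformly random arrangement in which every $j$ occurs $k$ times, and the $z_i$ are independent uniform signs. Define the admissible model
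$$F=F_{j_i,\pm z_i}\quad\text{on }A_{i,\pm}.$$

For fixed labels, the law of $(f(\theta^\dagger),y)$ is within $\tau$ of the following ideal law: draw $(i,\pm)$ uniformly, record the sign, and draw $y\sim Z_{j_i,\pm z_i}$. Under the ideal law, $y$ has density $\bar Z$ whatever the labels are, and the conditional mean of the sign is
$$\bar\mu(y)=\frac1k\sum_iz_i\,\Delta_{j_i}(y).$$
With $\mu=\mathbb E_p[f]$, both $\int|Z-\bar Z|$ and $\int|\mu Z-\bar\mu\bar Z|$ are at most $2\tau$. Hence $\int|\mu-\bar\mu|Z\le4\tau$. Replacing the target $\mu$ by $\bar\mu$, and then the data law $Z$ by $\bar Z$, changes the MSE by at most $16\tau+4\tau$.

*Part 3: Averaging over the labels.* After this replacement, the data are independent of the labels. Condition on the data and on the internal randomness of the algorithm. Let each evaluation reveal the label of the block that contains the evaluation point; this label determines the value of $F$ there. Add evaluations if necessary, so that exactly $m$ blocks are revealed.

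However the blocks are chosen, the revealed indices $j_i$ form a sample without replacement. So each $j$ occurs on $k(1-2m/(kL))$ unrevealed blocks on average. Given all the $j_i$ and the revealed signs, the remaining signs are independent and uniform. The mean-squared error in estimating $\bar\mu(y)$ is therefore at least
$$\frac1{k^2}\,\mathbb E\sum_{i\text{ unrevealed}}\Delta_{j_i}(y)^2=\frac1k\Big(1-\frac{2m}{kL}\Big)\sum_j\Delta_j(y)^2.$$
Integrate against $\bar Z$, use (9), and let $\tau\to0$. ∎

It remains to find about $\mathrm e^I$ distinguishable models. Constant shifts of $F_h$ do not suffice in general, because the prior spread of $F_h(\theta^\dagger)$ can mask them. We let the shift depend on $F_h(\theta)$, following Costa's construction [11].

We use the Poisson matching lemma [13, Lemma 2] in the following form. Fix a $\sigma$-finite measure on a Polish space. There is a Poisson process $\Xi$ that selects, for every probability density $\psi$ with respect to this measure, a point $U_\psi$ with density $\psi$. Let $X$ be independent of $\Xi$, let $U=U_{\psi(\cdot|X)}$, and let $Y$ be independent of $\Xi$ given $(X,U)$. Then every conditional density $\psi'$ satisfies
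$$\mathbb P\big(U_{\psi'(\cdot|Y)}=U\ \big|\ X,U,Y\big)\ge\Big(1+\frac{\psi(U|X)}{\psi'(U|Y)}\Big)^{-1}. \tag{10}$$

**Lemma 3.** *Let $t\ge3$ and $L\le\mathrm e^{I-2t\sqrt s}/(2t^2)$. For every prior and every surrogate, there are $L$ admissible models with $P_{\rm dec}\ge1-2/t^2$.*

*Proof.* *Part 1: Parameters.* The index $i$ runs over the coordinates with $a_i>0$. Set
$$\gamma=\big(1+2t/\sqrt s\big)^{-1},\qquad R_i=\gamma\Big(\frac{\lambda}{\kappa_i}-1\Big),\qquad b_i=\frac{R_i}{1+R_i}.$$
Then $\gamma a_i\le b_i\le a_i$ and $\lambda/\kappa_i=(1+R_i)(1+2tb_i/\sqrt s)$. Consequently,
$$I':=\frac12\sum_i\log(1+R_i)\ge I-t\sqrt s.$$

*Part 2: Encoding and decoding.* Let $X=(\theta^\dagger,\ell)$, with $\ell$ uniform and independent of $\theta^\dagger$, and put $u_i=F_h(\theta^\dagger)_i/\sqrt{\kappa_i}$. We apply (10) to pairs $U=(v,\ell')$, with Lebesgue times counting measure.

Under $\psi(\cdot|X)$, let $\ell'=\ell$ and $v_i=b_iu_i+\sqrt{R_i}\,\xi_i$, where the $\xi_i$ are independent standard normal variables. Define $x_i=\sqrt{\kappa_iR_i}\,\xi_i$, set the other coordinates of $x$ to zero, and let
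$$Y=F_h(\theta^\dagger)+x+\eta.$$
Under $\psi'(\cdot|Y)$, let $\ell'$ be uniform and let the $v_i\sim N(b_iY_i/\sqrt{\kappa_i},\,b_i)$ be independent. The decoder returns the index component of $U_{\psi'(\cdot|Y)}$.

The surrogate cancels from the residual:
$$v_i-\frac{b_iY_i}{\sqrt{\kappa_i}}=\sqrt{b_i}\,\zeta_i,\qquad \zeta_i=\sqrt{1-b_i}\,\xi_i-\sqrt{b_i}\,\frac{\eta_i}{\sqrt{\kappa_i}}.$$
It follows that $\psi(U|X)/\psi'(U|Y)=L\mathrm e^{-J}$, where
$$J=I'+\frac12\sum_i(\xi_i^2-\zeta_i^2).$$

For fixed $\Xi$, the vector $x$ is a measurable function of $(F_h(\theta^\dagger),\ell)$. Define $F_\ell=F_h+x$ where $x$ is defined and $\|x\|\le\delta$, and $F_\ell=F_h$ elsewhere. These models are admissible, and their data equal $Y$ on the event $\|x\|\le\delta$. By (10), some realization of $\Xi$ achieves
$$P_{\rm dec}\ge\mathbb E\Big[\frac{\mathbf 1\{\|x\|\le\delta\}}{1+L\mathrm e^{-J}}\Big]. \tag{11}$$
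This bound holds for every $L$.

*Part 3: Error probability.* Since $\|x\|^2=\gamma\lambda\sum_ia_i\xi_i^2$, the event $\|x\|>\delta$ is the event $\sum_ia_i\xi_i^2>s+2t\sqrt s$. By Chebyshev's inequality, it has probability at most $1/(2t^2)$.

The variables $\xi_i$ and $\zeta_i$ are standard normal with squared correlation $1-b_i$. So $J$ has mean $I'$ and variance $\sum_ib_i\le s$. Therefore
$$\mathbb P\big(\|x\|\le\delta,\ J\ge I-2t\sqrt s\big)\ge1-\frac3{2t^2}. \tag{12}$$
On this event $L\mathrm e^{-J}\le1/(2t^2)$, and (11) gives the claim. ∎

*Proof of Theorem 1.* *Part 1: Upper bound in (a).* For $I\ge1$, combine Proposition 1(i) and (ii) with Lemma 1 and $\mathrm e^I\le2(\mathrm e^I-1)$. For $I\le1$, use Proposition 1(iii) and $I\le\mathrm e^I-1$.

*Part 2: Lower bound in (a) when $\mathrm e^{I-6\sqrt s}\ge36$.* Apply Lemma 3 with $t=3$ and the largest even $L\le\mathrm e^{I-6\sqrt s}/18$. By (7), $D\ge(7/9)^2-1/2>1/10\ge10\epsilon$. Lemma 2 gives
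$$m^*(\epsilon)\ge\frac{L}{100\epsilon}\ge\frac{\mathrm e^{I-6\sqrt s}}{3600\,\epsilon}.$$

*Part 3: Lower bound in (a) when $\mathrm e^{I-6\sqrt s}<36$.* Let $\rho_0=\min\{\rho,1\}$ and $u(\theta)=F_h(\theta)_1/\sqrt{\kappa_1}+\varphi$. Choose $\varphi\in\{0,\pi/2\}$ so that the prior mean of $\cos^2u$ is at least $1/2$. Obtain two admissible models $F_\pm$ by adding $\pm\rho_0\sqrt{\kappa_1}\cos u$ to the first coordinate of $F_h$. Since $2\mathrm e^{-1/2}\sin1>1$,
$$\int\sin\Big(\frac{y_1}{\sqrt{\kappa_1}}+\varphi\Big)(Z_+-Z_-)\,\mathrm dy=2\mathrm e^{-1/2}\,\mathbb E\big[\cos u\,\sin(\rho_0\cos u)\big]\ge\frac{\rho_0}2.$$
Thus $\int|P_+-P_-|\bar Z\ge\rho_0/4$, and $D=\frac12\int(P_+-P_-)^2\bar Z\ge\rho_0^2/32$. Lemma 2 gives $\mathcal E(m)\ge\rho_0^2/(320m)$. This suffices, because (4) implies
$$(\mathrm e^I-1)\mathrm e^{-6\sqrt s}\le36(1-\mathrm e^{-I})\le36\rho_0^2.$$

*Part 4: Statements (b) and (c).* For (b), the largest even $L$ allowed in Lemma 3 satisfies $L\ge t^2m$. Then (7) gives $D\ge1-5/t^2$, and (8) with $k=1$ gives $\mathcal E(m)\ge(1-5/t^2)(1-2/t^2)\ge1-7/t^2$. Statement (c) is proved in Appendix A. ∎

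**Remark 1 (Smooth models).** The lower bounds remain valid if $F-F_h$ must be smooth and compactly supported, even when an evaluation returns all its derivatives. In the proof of Lemma 2, approximate the cells $A$ from inside by compact sets. Choose smooth cutoffs $0\le\chi_A\le1$ that equal one on these sets and have disjoint compact supports. Approximate each $F_\ell-F_h$ in $L^1(\pi)$ by a smooth map $g_\ell$ with $\|g_\ell\|\le\delta$. Then use $F_h+\sum_A\chi_Ag_{\ell(A)}$, where $\ell(A)$ is the model assigned to $A$. The law of $(\theta^\dagger,y)$ changes arbitrarily little, and each evaluation still depends on a single label. So the smoothness and Lipschitz continuity assumed in [1] do not change Theorem 1, as long as no constants are prescribed.

**Remark 2 (Prescribed Lipschitz constants).** In low dimension, a known Lipschitz constant can make the problem easier, because the error can be interpolated. The exponential barrier nevertheless occurs with moderate constants. Take $F_h=0$, $\pi=N(0,\mathrm{Id})$, $k=1$ and $L=2^d$. The models of Lemma 3 are then constant, so the orthants can serve as cells, with $f=\operatorname{sign}\theta_1$. Multiplying $F$ by $\min\{1,d\min_i|\theta_i|/\tau\}$ changes it on a set of prior mass at most $\tau$ and makes it $\delta d/\tau$-Lipschitz. For large $I$ and a fixed tolerance, $\mathrm e^{I-O(\sqrt I)}$ evaluations are thus needed already with $d=O(I)$ and Lipschitz constant $O(\delta I)$.

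### 3.4 Trading off fidelity and costs

We use the cost model $mC+Mc(h)$ of [1], where $C$ is the cost of one high-fidelity evaluation. We assume that the training cost $Mc(h)$ pays for all use of the surrogate $F_h$. If using the surrogate incurs further costs, then (13) below remains a lower bound.

**Corollary 1.** *Let $\Gamma=\sigma^2\mathrm{Id}$ and $\epsilon\le1/100$. Let $\delta(h)=h^\alpha$ and $c(h)=h^{-\beta}$ for $h>0$, where $\alpha,\beta>0$. Put $B=\epsilon M\sigma^{-\beta/\alpha}/C$. Let $j=n$ if $B\ge1$, and $j=2$ otherwise. Then, with constants depending only on $n$,*
$$\inf_{h>0}\big(Cm^*(\epsilon)+Mc(h)\big)\asymp C+\frac C\epsilon\,B^{j\alpha/(j\alpha+\beta)}. \tag{13}$$
*This order is attained at $\delta(h^*)=\sigma B^{\alpha/(j\alpha+\beta)}$.*

*Proof.* Let $G(\rho)=\rho^2$ for $\rho\le1$ and $G(\rho)=\rho^n$ for $\rho\ge1$. Then $\mathrm e^I-1\asymp G(\rho)$. By (5), the total cost has order
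$$C+\frac C\epsilon\big(G(\rho)+B\rho^{-\beta/\alpha}\big).$$
The first term in parentheses increases with $\rho$ and the second decreases. Their sum is therefore within a factor two of its minimum where they are equal, which is at $\rho=B^{\alpha/(j\alpha+\beta)}$. ∎

The number $B$ compares the cost of training a surrogate down to the noise level with the cost of $1/\epsilon$ high-fidelity evaluations. For $B\gg1$, the optimal surrogate error exceeds the noise level by a power of $B$. The saving over the choice $\delta=\sigma$ then has order $B^{\beta/(n\alpha+\beta)}$.

### 3.5 Computational procedure

Algorithm 1 implements Proposition 1(i). Its sample size depends only on $\Gamma$, $\delta$ and $\epsilon$, so no divergence has to be estimated in a pilot study.

> **Algorithm 1: MFIS with water-filled noise**
>
> 1. Solve $\sum_i(\lambda-\kappa_i)_+=\delta^2$, and compute $\Gamma_\lambda$, $I$ and $s$.
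> 2. Choose the smallest integer $m$ that satisfies (6).
> 3. Draw $m$ independent samples from the surrogate posterior with noise covariance $\Gamma_\lambda$.
> 4. Evaluate $F$ at the samples and return the estimate (2).

For an affine surrogate and a Gaussian prior, the distribution in step 3 is Gaussian and equals its Laplace approximation. For a nonlinear surrogate, step 3 needs a sampler that runs on the surrogate alone. Our guarantee does not cover replacing that sampler by a Laplace approximation.

## 4 General error sets

Error bounds may also be given sensor by sensor, or in another norm. In this section we replace (1) by the condition $F(\theta)-F_h(\theta)\in K$ for a nonempty compact set $K\subset\mathbb R^n$. Lemmas 1 and 2 hold with the same proofs.

Let $I_K$ be the largest mutual information between $x$ and $x+\eta$ over laws of $x$ on $K$. Let $\nu$ be a maximizing law, and set $r_K=\nu*\phi_\Gamma$. The saddle-point property of capacity [16] states that
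$$\mathrm{KL}\big(N(x,\Gamma)\,\|\,r_K\big)\le I_K\quad\text{for all }x\in K,\quad\text{with equality for $\nu$-almost all }x. \tag{14}$$

**Theorem 2.** *Let $0<\epsilon\le1/100$. For every prior and every surrogate, the estimator (2) with $r=r_K$ has MSE at most $\epsilon$ if*
$$\log m\ge\Big(\sqrt{I_K}+2+\sqrt{\log(16/\epsilon)}\Big)^2.$$
*If $F_h$ is constant and $I_K\ge20$, then $m^*(\epsilon)\ge\epsilon^{-1}\exp(I_K-3\sqrt{I_K}-11)$.*

Capacity is thus the exponent for every error set, in the worst case over surrogates. For general $K$, we do not prove a lower bound for each individual surrogate.

The proof uses the following concentration bound, proved in Appendix B.

**Lemma 4.** *Let $\iota$ be a real-valued concave function of a Gaussian vector, with $\mathbb E[\mathrm e^{-\iota}]=1$ and mean $\mu$. For $t\ge0$,*
$$\mathbb P\big(\iota>(\sqrt\mu+2)^2+2t(\sqrt\mu+2)\big)\le\mathrm e^{-t^2}.$$
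*If $\mu\ge2$, then also $\mathbb P(\iota\ge\mu-3\sqrt\mu-4)\ge0.97$.*

*Proof of Theorem 2.* For $x\in K$, let $\iota_x=\log\big(\phi_\Gamma(\eta)/r_K(x+\eta)\big)$. Then $\mathrm e^{-\iota_x}$ has mean one and is a mixture of exponentials of affine functions of $\eta$. Hence $\iota_x$ is concave in $\eta$. Its mean is the divergence in (14).

Given $\theta^\dagger$, we have $\log w(\theta^\dagger)=\iota_x$ with $x=F(\theta^\dagger)-F_h(\theta^\dagger)$. Put $A=\sqrt{I_K}+2$ and $t=\sqrt{\log(16/\epsilon)}$. Lemma 4 and (3) with $\log T=A^2+2tA$ give the upper bound.

For the lower bound, we use [13, Proposition 1]. It provides $L$ points $x_\ell\in K$ whose index can be decoded from $x_\ell+\eta$ with probability at least $\mathbb E[(1+L\mathrm e^{-\iota_x})^{-1}]$, where $x\sim\nu$. Take the largest even $L\le\frac15\exp(I_K-3\sqrt{I_K}-4)$, which is at least two. By (14) and Lemma 4, the models $F_h+x_\ell$ have $P_{\rm dec}\ge0.97/1.2>7/9$. So $D>1/10$, and Lemma 2 gives $m^*(\epsilon)\ge L/(100\epsilon)$. This implies the claim because $\mathrm e^7>1000$. ∎

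## 5 Examples

The two examples below are evaluated in closed form.

### 5.1 A biased linear surrogate

Let $d=n=1$, $\pi=N(0,1)$, $\Gamma=\sigma^2$, $F_h(\theta)=\theta$ and $F(\theta)=\theta+\delta$. The surrogate posterior $p_h$ is Gaussian, so it coincides with the Laplace biasing density of [1]. Both $p$ and $p_h$ have variance $\sigma^2/(1+\sigma^2)$, and their means differ by $\delta/(1+\sigma^2)$. For all data,
$$\chi^2(p\,\|\,p_h)+1=\exp\Big(\frac{\rho^2}{1+\sigma^2}\Big).$$
With the noise variance raised to $\sigma^2+\delta^2$, Proposition 1(ii) gives
$$\mathbb E_y\big[\chi^2(p\,\|\,q)+1\big]\le\sqrt{\mathrm e(1+\rho^2)}.$$
For $\sigma=0.01$ and $\delta=0.1$, the first quantity exceeds $\mathrm e^{99}$ and the second is below $17$. The second bound holds for every admissible $F$. By (5), the linear growth in $\rho$ of the resulting sample size is optimal.

### 5.2 Many observations

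For white noise, let $\varepsilon_{\rm rel}=\delta/(\sigma\sqrt n)$ be the root-mean-square surrogate error per observation, in units of the noise. Then $\mathrm e^I=(1+\varepsilon_{\rm rel}^2)^{n/2}$. For $n=120$, the number of observations in the heat conduction example of [1], this leading factor takes the following values.

| $\varepsilon_{\rm rel}$ | 0.1 | 0.3 | 0.5 | 1 |
|---|---|---|---|---|
| $\mathrm e^I$ | 1.8 | 176 | $6.5\times10^5$ | $1.2\times10^{18}$ |

With many observations, matching the noise level at each sensor is therefore far from sufficient if nothing else is known about the error. By Theorem 1, a budget polynomial in $n$ suffices at a fixed tolerance if and only if $\varepsilon_{\rm rel}=O(\sqrt{(\log n)/n})$.

## Appendix A. Proof of Theorem 1(c)

We use the construction of Lemma 3 with $t=3$, but with more models than can be decoded reliably. Set
$$\vartheta=\frac1{100}\sqrt{\frac{\log(1/\epsilon)}{s}}\le\frac1{100},\qquad\Lambda=\vartheta s.$$
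Take $c_0$ so large that $s\ge64$ and $6\sqrt s\le\Lambda/32$. Then $\gamma\ge1/2$, so $s':=\sum_ib_i\ge s/2$. By Chebyshev's inequality, $\sum_ib_i\zeta_i^2\ge s'/2$ with probability at least $3/4$. This event and the event in (12) therefore hold together with probability at least $1/2$.

Now replace each $\zeta_i$ by $(1-\vartheta b_i)\zeta_i$. This leaves $x$ unchanged and increases $J$ by at least $\frac\vartheta2\sum_ib_i\zeta_i^2$, which is at least $\Lambda/8$ on the event above. Hence the event
$$E=\{\|x\|\le\delta,\ J\ge I+3\Lambda/32\}$$
has probability at least $1/2$ under the modified law $\tilde{\mathbb P}$ of $(\xi,\zeta)$.

Under the original law, $\zeta_i$ given $\xi_i$ is $N(\sqrt{1-b_i}\,\xi_i,\,b_i)$. The inequality $-\log(1-u)\le u+u^2$ for $0\le u\le1/2$ gives
$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\sum_i\Big(\frac32\vartheta^2b_i^2+\frac12\vartheta^2b_i(1-b_i)\Big)\le\frac32\vartheta^2s.$$
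By data processing, $\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)+\log2$. Thus $\mathbb P(E)\ge\frac14\mathrm e^{-3\vartheta^2s}$.

Let $L$ be the largest even integer not exceeding $\mathrm e^{I+3\Lambda/32}$. By (11), $P_{\rm dec}\ge\mathbb P(E)/2$. Since $6\vartheta^2s\le\min\{\Lambda/16,\frac12\log(1/\epsilon)\}$, we obtain
$$LP_{\rm dec}^2\ge\frac{\mathrm e^{I+\Lambda/32}}{128}\ge2,\qquad P_{\rm dec}^2\ge\frac{\sqrt\epsilon}{64}.$$
By (7), $D\ge P_{\rm dec}^2/2$, and this exceeds $10\epsilon$ for large $c_0$. Lemma 2 yields
$$m^*(\epsilon)\ge\frac{\mathrm e^{I+\Lambda/32}}{2560\,\epsilon}\ge\frac{\mathrm e^{I+\Lambda/64}}{\epsilon}$$
for large $c_0$. This is the claim with $c_1=1/6400$. ∎

## Appendix B. Proof of Lemma 4

We use Ehrhard's inequality [17] in the manner of [18]. Let $\Phi$ be the standard normal distribution function. The inequality states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets.

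Apply it to the superlevel sets of $\iota$. It shows that the nondecreasing function
$$H(z)=\max\{a:\mathbb P(\iota\ge a)\ge\Phi(-z)\}$$
is concave. For a standard normal variable $\xi$, the variable $H(\xi)$ has the law of $\iota$.

Let $g_z\ge0$ be a supergradient of $H$ at $z$. Then
$$1=\mathbb E[\mathrm e^{-H(\xi)}]\ge\mathbb E[\mathrm e^{-H(z)-g_z(\xi-z)}]=\mathrm e^{-H(z)+zg_z+g_z^2/2},$$
so $(g_z+z)^2\le z^2+2H(z)$. Write $H_0=H(0)$. It follows that $H_0\ge0$ and that $g_z\le2|z|+\sqrt{2H_0}$ for $z\le0$. Hence
$$H(z)\le H_0+g_0z\quad(z\in\mathbb R),\qquad H(z)\ge H_0-\sqrt{2H_0}\,|z|-z^2\quad(z\le0).$$

Take expectations, and use $H(z)\ge H_0$ for $z\ge0$. This gives
$$H_0-\sqrt{H_0/\pi}-\tfrac12\le\mu\le H_0,$$
and therefore $\sqrt{H_0}\le\sqrt\mu+2$. Since $g_0\le\sqrt{2H_0}$,
$$\mathbb P\big(\iota>H_0+2t\sqrt{H_0}\big)\le\mathbb P(\xi>\sqrt2\,t)\le\mathrm e^{-t^2},$$
which proves the first claim.

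If $\mu\ge2$, then $H(-2)\ge H_0-2\sqrt{2H_0}-4\ge\mu-3\sqrt\mu-4$, because $u-2\sqrt{2u}$ increases for $u\ge2$. The second claim follows from $\Phi(2)>0.97$. ∎
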